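\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}

\title{One Rigid Motion per Atom:\\ A Short Proof of Periodic Completeness for Crystal Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A representation of a crystal is complete when it determines the crystal up to rigid motion. The main theorem of the PerCNet paper of Huang, Xing, Ji and Yang asserts that one distance, one bond angle and two dihedral angles per edge form a complete representation. Their proof rebuilds the crystal atom by atom and then recovers the lattice. We give a short proof that rebuilds nothing. Given two crystals with the same representation, three of the four numbers provide a rigid motion at each atom, and the fourth forces adjacent motions to be equal. The proof needs no genericity assumption, covers every cutoff the original allows, and yields a single motion for both the atoms and the lattice. The printed statement needs two repairs: values for the dihedral angles it leaves undefined, and a common rotation in the converse. Explicit examples show that it is false if either is omitted.
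\end{abstract}

\section{Introduction}

A model that predicts the properties of a crystal sees only a representation of it, so the representation should not confuse different crystals. Huang, Xing, Ji and Yang \cite{percnet} attach four numbers $(d,\alpha,\beta,\gamma)$ to each edge of the cutoff graph. Their Theorem~1 states that the resulting table is \emph{periodic complete}: two crystals have the same table exactly when they are congruent.

Their proof is a reconstruction. It starts from a triangle of atoms and gives three separate arguments for placing a further atom, according to the role that atom plays. Each narrows a sphere to a circle and then to a point. These steps are repeated until the unit cell and its surroundings are built, and a second stage extracts the lattice.

We compare two crystals directly. The numbers $(d,\alpha,\beta)$ are spherical coordinates, so each atom $i$ comes with a rigid motion $g_i$ that carries its neighborhood in the first crystal to its neighborhood in the second. Along an edge $ij$, the motions $g_i$ and $g_j$ can differ only by a rotation about the edge, and equality of $\gamma$ excludes that. A function that is constant along the edges of a connected graph is constant, and the theorem follows.

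This paper makes three contributions.
\begin{itemize}
\item We prove periodic completeness by one comparison across an edge. It replaces the initial triangle, the three placement arguments and their iteration. The lattice stage becomes a subtraction.

\item The proof covers all crystals, including those with collinear atoms or tied distances, and its conclusion is stronger than the printed one.

\item We show by examples that the statement in \cite{percnet} cannot be proved word for word. Its forward implication fails if the undefined dihedral angles are left blank, and its converse fails if atoms and lattice may be rotated independently. We repair these two points without changing any entry that \cite{percnet} defines and without restricting the crystal.
\end{itemize}

\section{Related work}

For finite molecules, the closest work is ComENet \cite{comenet}, which also uses three spherical coordinates and one torsion angle per edge. Section~2.2 of that paper observes informally that two adjacent neighborhoods retain only one degree of freedom, a rotation about their common edge. Our proof rests on this observation. The formal proof in \cite{comenet} is an induction on the number of atoms, with a separate lemma for placing the new atom, and it relies on genericity assumptions, as Sverdlov and Dym note \cite{sparse}. Du et al.\ \cite{leftnet} interpret the torsion angle as part of the transition between two local frames. Propagating a congruence of neighborhoods along a chain of points is an older idea from the local theory of regular point systems \cite{delone,dolbilin}.

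For crystals, ComFormer \cite{comformer} uses a different representation, with angles measured against three lattice vectors, and also proves completeness by induction on the number of atoms. Pointwise distance distributions \cite{pdd} need no labeling of the atoms and are complete for generic periodic sets. We know of no proof of the PerCNet theorem other than the argument in \cite{percnet}. The ingredients used below are standard. What we add is their arrangement into a proof without reconstruction, together with the treatment of the degenerate cases.

\section{Notations and Definitions}

\subsection{Crystal Notations}\label{sec:notation}

A crystal $M=(A,X,L)$ is given by atom types $A=(a_1,\dots,a_N)$, positions $X=(x_1,\dots,x_N)$ in $\mathbb R^3$, and a basis $L=(l_1,l_2,l_3)$ of $\mathbb R^3$. Let $I=\{1,\dots,N\}$. The atoms of the infinite crystal have labels $(n,K)\in I\times\mathbb Z^3$ and pairwise distinct positions
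\[
x_{(n,K)}=x_n+K_1l_1+K_2l_2+K_3l_3 .
\]
The atoms with a given $K$ form a \emph{cell}, and we identify $I$ with the cell $K=0$. The letters $i,j$ denote arbitrary atoms of the infinite crystal.

Given a cutoff $c$, the set $NB_i$ of \emph{neighbors} of $i$ consists of the atoms $j\ne i$ with $\|x_j-x_i\|<c$. Joining each atom to its neighbors gives the \emph{cutoff graph}. The requirement on $c$ in \cite{percnet} is that the unit cell induce a connected subgraph, and that for each $s=1,2,3$ some edge join it to the next cell in direction $l_s$. We call such a cutoff \emph{admissible}. By periodicity, every cell is then connected and joined to its six adjacent cells. Hence \emph{the infinite cutoff graph is connected}, which is the only consequence of admissibility that we use.

\subsection{Definition of Periodic Completeness}

A \emph{rigid motion} is an element of $SE(3)$, that is, a map $x\mapsto Qx+b$ with $Q\in SO(3)$ and $b\in\mathbb R^3$.

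\begin{definition}[Periodic Completeness]\label{def:complete}
A representation $P$ is periodic complete if, for all crystals $M=(A,X,L)$ and $M'=(A,X',L')$,
\begin{equation}\label{eq:complete}
P_M=P_{M'}\iff \exists\, Q\in SO(3),\ b\in\mathbb R^3:\quad X'=QX+b\ \text{ and }\ L'=QL .
\end{equation}
Here the maps are applied to each vector of $X$ and of $L$.
\end{definition}

The right side is printed in \cite{percnet} as
\begin{equation}\label{eq:printed}
\exists\, R_1\in SE(3),\ R_2\in E(3):\quad X'=R_1(X)\ \text{ and }\ L'=R_2(L),
\end{equation}
and is explained there as saying that $M$ and $M'$ are the same crystal. The right side of \eqref{eq:complete} expresses that meaning. It implies \eqref{eq:printed}, so our forward implication is stronger than the printed one. The converse from \eqref{eq:printed}, with unrelated $R_1$ and $R_2$, is false (Section~\ref{sec:rotation}).

\subsection{Periodic Complete Representation}\label{sec:rep}

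The angles are measured against the following reference atoms. Ties, which \cite{percnet} does not discuss, are broken by the lexicographic order of the labels. Any fixed order invariant under shifts of $K$ would serve.
\begin{itemize}
\item $k_i$ is the neighbor nearest to $i$.
\item For $j\in NB_i$, the atom $r_{ij}$ is the one nearest to $i$ among all atoms off the line $ij$. It exists because the crystal is locally finite and does not lie on a line. We write $H_{ij}$ for the half-plane that is bounded by the line $ij$ and contains $r_{ij}$.
\item $t_i$ is the neighbor $t$ of $i$ that minimizes $\angle k_i\,i\,t$ among those off the line $ik_i$. If there is no such neighbor, we set $t_i=r_{ik_i}$.
\end{itemize}
Rotations about a directed line are counterclockwise, with angles in $[0,2\pi)$.

\begin{definition}[Periodic Complete Representation]\label{def:rep}
The representation of $M$ is the table
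\[
P_M=\big[(d_{ij},\alpha_{i\leftarrow j},\beta_{i\leftarrow j},\gamma_{i\leftarrow j})\big]_{i\in I;\ j\in NB_i},
\]
whose entries are as follows.
\begin{itemize}
\item $d_{ij}=\|x_j-x_i\|$ and $\alpha_{i\leftarrow j}=\angle k_i\,i\,j$.
\item $\beta_{i\leftarrow j}$ is the angle of the rotation about the directed line $i\to k_i$ that takes the half-plane through $t_i$ to the half-plane through $j$, both bounded by that line. It is $0$ if $j$ lies on the line.
\item $\gamma_{i\leftarrow j}$ is the angle of the rotation about the directed line $j\to i$ that takes $H_{ji}$ to $H_{ij}$.
\end{itemize}
\end{definition}

This is the table of \cite{percnet} with its undefined entries filled in. There, $\gamma_{i\leftarrow j}$ is measured between the half-planes through $k_j$ and $k_i$. When both atoms are off the line $ij$, we have $r_{ji}=k_j$ and $r_{ij}=k_i$, so the two definitions agree. Otherwise, for instance when $j=k_i$, the original definition gives no value. The proof in \cite{percnet} switches to the nearest neighbor other than the opposite end of the edge, as in \cite{comenet}. Our $\gamma$ agrees with that variant too wherever the variant is defined. The atom $r_{ij}$ lies beyond the cutoff only when $i$ and all its neighbors are collinear, in which case \cite{percnet} does not define $t_i$ either.

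Rows are indexed by labels, so $P_M=P_{M'}$ means that the sets $NB_i$ agree and that corresponding rows are equal. The proof in \cite{percnet} uses the labels in the same way, to recognize an atom in different rows and to recognize its translates along each $l_s$. The four numbers are unchanged when $i$ and $j$ are shifted by the same lattice vector. Equal tables therefore give equal numbers on every directed edge of the infinite graph.

\subsection{Proof of Geometric Periodic Completeness}

\begin{theorem}\label{thm:main}
The representation $P$ is periodic complete: \eqref{eq:complete} holds for all crystals $M=(A,X,L)$ and $M'=(A,X',L')$ and every cutoff admissible for both.
\end{theorem}

A \emph{flag} is a ray together with a half-plane bounded by the line of the ray. A flag amounts to a right-handed Cartesian coordinate system, in which the ray is the positive $z$-axis and the half-plane is $\{y=0,\ x\ge0\}$. So \emph{exactly one rigid motion takes a given flag to another, and it preserves coordinates}. We prove the two directions in turn, using primes for objects of $M'$.

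\begin{proof}[Proof of \textbf{only if} $(\Rightarrow)$]
For each atom $i$, let $F_i$ be the flag formed by the ray $i\to k_i$ and the half-plane through $t_i$. Let $g_i$ be the rigid motion taking $F_i$ to $F'_i$. The numbers $(d_{ij},\alpha_{i\leftarrow j},\beta_{i\leftarrow j})$ are the spherical coordinates of $x_j$ in $F_i$, and also those of $x'_j$ in $F'_i$. Hence
\begin{equation}\label{eq:points}
g_i(x_j)=x'_j\qquad\text{for all } j\in NB_i\cup\{i\}.
\end{equation}
It follows that
\begin{equation}\label{eq:planes}
g_i(H_{ij})=H'_{ij}\qquad\text{for all } j\in NB_i .
\end{equation}
Indeed, if $i$ has a neighbor off the line $ij$, then $r_{ij}$ is the nearest such neighbor, and by \eqref{eq:points} the same neighbor is selected in $M'$. If it has none, then by \eqref{eq:points} it has none in $M'$, and $H_{ij}$ and $H'_{ij}$ are the half-planes of $F_i$ and $F'_i$.

Now let $ij$ be an edge. By \eqref{eq:points}, both $g_i$ and $g_j$ send $x_i,x_j$ to $x'_i,x'_j$. Let $\rho$ and $\rho'$ be the rotations through the common angle $\gamma_{i\leftarrow j}$ about the directed line $j\to i$ in $M$ and in $M'$. Since $g_j$ preserves orientation and takes the first axis to the second, $g_j\rho=\rho'g_j$. Applying \eqref{eq:planes} at $j$ and then at $i$ gives
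\[
g_j(H_{ij})=g_j\rho(H_{ji})=\rho'(H'_{ji})=H'_{ij}=g_i(H_{ij}).
\]
Thus the flag formed by the ray $i\to j$ and $H_{ij}$ has the same image under $g_i$ and $g_j$, and so $g_i=g_j$.

The cutoff graph is connected, so all the $g_i$ are one motion $x\mapsto Qx+b$. By \eqref{eq:points}, $x'_i=Qx_i+b$ for every atom $i$. In particular $X'=QX+b$, and subtracting the equations for the atoms at $x_1+l_s$ and $x_1$ gives $l'_s=Ql_s$.
\end{proof}

\begin{proof}[Proof of \textbf{if} $(\Leftarrow)$]
The motion $x\mapsto Qx+b$ sends each atom of $M$ to the atom of $M'$ with the same label. It preserves distances, angles and orientation. It therefore preserves the neighbor sets, the choices of reference atoms, and all four entries of each row.
\end{proof}

\begin{remark}
The forward implication needs $g_i=g_j$ only on a set of edges that connects the crystal. If the edges on which \cite{percnet} defines $\gamma$ already do so, the implication holds however the undefined entries are filled in. One may add to this set any edge whose ends have a common neighbor off its line, since $g_i$ and $g_j$ then agree on three noncollinear points by \eqref{eq:points}.
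\end{remark}

\section{Ablation Studies}

We remove each of the two repairs in turn and show that the statement becomes false. The proof above does not use these examples.

\subsection{Common rotation}\label{sec:rotation}

Let $L=L'$ be $10$ times the standard basis and let $c=11$. Take two atoms per cell, with $x_1=x'_1=0$, $x_2=(5,0,0)$ and $x'_2=(3,4,0)$. Condition \eqref{eq:printed} holds, with $R_1$ a rotation about the $z$-axis and $R_2$ the identity. However, atom $1$ has two neighbors at distance $5$ in $M$ and only one in $M'$. So \eqref{eq:printed} does not imply $P_M=P_{M'}$.

\subsection{Undefined dihedral angles}

Suppose that the entries not defined in \cite{percnet} are left blank or set to a constant. Let $L$ be $4$ times the standard basis, with unit cell $[0,4)^3$, and let $c=11/10$. Place a \emph{wall atom} at each point of $\mathbb Z^3$ that has a coordinate divisible by $4$. One of them is $p=(2,2,0)$. Add the following four atoms and their lattice translates:
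\[
q=(2,2,\tfrac13),\qquad v=(2,2,1),\qquad w_\pm=(2,2,\tfrac32)\pm\tfrac12(\cos\theta,\sin\theta,0).
\]
Edges of length at most $1$ connect the unit cell and join it to the adjacent cells, so $c$ is admissible. Every atom has two neighbors that are not collinear with it, so every $t_i$ exists in the sense of \cite{percnet}. For all $\theta$,
\[
NB_v=\{p,q,w_+,w_-\},\qquad NB_{w_\pm}=\{v,w_\mp\}.
\]

As $\theta$ varies, the set $\{p,q,v,w_+,w_-\}$ turns rigidly about the line $pv$. It contains all neighbors of $v$ and $w_\pm$. The wall atoms, $q$, and all their neighbors stay fixed. The row of an edge is computed from its two ends and their neighbors, so the only entries that could vary are the angles $\gamma$ on the edges $pv$ and $qv$. But $k_p=q$ and $k_q=p$ lie on the line $pv$, so these entries are undefined. They remain undefined if $v$ is excluded when the nearest neighbor is chosen.

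The table is therefore independent of $\theta$. The squared distance from $w_+$ to the atom at the origin is $\tfrac{21}{2}+2(\cos\theta+\sin\theta)$, so the crystals with $\theta=0$ and $\theta=\pi/4$ do not satisfy even \eqref{eq:printed}.

\section{Conclusion}

Periodic completeness of $(d,\alpha,\beta,\gamma)$ follows from three facts: spherical coordinates give a rigid motion at each atom, the angle $\gamma$ makes adjacent motions equal, and the cutoff graph is connected. With the two repairs above, this proves the theorem of \cite{percnet} for every crystal and every admissible cutoff. Like the original, the result concerns the labeled table. Whether a given message passing network retains all the information in that table is a separate question.

\end{document}
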